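# Sharp Sample Complexity of Nuclear Norm Minimization in a General Non-orthogonal Basis

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many uniformly sampled coefficients nuclear norm minimization needs, in the worst case, to recover a rank $r$ matrix in a unit-norm basis of $\mathbb R^{n\times n}$. The parameters are those of Tasissa and Lai: the coherence $\nu$, the correlation parameter $\mu$, and a bound $h$ on the absolute row sums of the inverse Gram matrix. We prove that a number of samples of order
$$h^2\nu nr\log n+\min\{\mu h^2\nu nr,\;h\,n^{3/2}\sqrt{\nu r}\}$$
suffices with high probability. We construct explicit examples for which this order is necessary, whenever $\nu,\mu,h$ exceed absolute constants and $h^2\nu r\le n$. Thus the cost of correlation is linear up to a threshold and then stops growing. One example has rank one and bounded coherence, correlation and condition number, and the program still needs a constant fraction of all $n^2$ coefficients.

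## 1 Introduction

Many inverse problems, including collaborative filtering and distance geometry, ask for a low-rank matrix of which only a few linear measurements are known. Nuclear norm minimization recovers an incoherent matrix from nearly linearly many random entries [5, 6], or from as many coefficients in an orthonormal basis [7]. Tasissa and Lai [17] studied non-orthogonal bases. For a unit-norm basis $\{w_\alpha\}$ of $\mathbb R^{n\times n}$, a rank $r$ matrix $M$ and a random sample $\Omega$ of $m$ indices, their program is
$$\underset{X\in\mathbb R^{n\times n}}{\text{minimize}}\ \|X\|_*\quad\text{subject to}\quad\langle X,w_\alpha\rangle=\langle M,w_\alpha\rangle,\quad\alpha\in\Omega.\tag{1}$$

They obtain recovery from $O(\nu nr\log^2n)$ samples when two quantities are bounded. These are the correlation parameter $\mu$ of the basis and the norm $\|H^{-1}\|_\infty$ of its inverse Gram matrix. They leave the analysis of the correlation condition for future work. We address two questions.

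1. Is either assumption needed for (1) to succeed?
2. What is the exact cost of relaxing them?

**Challenges.** For entry sampling, the lower bound of Candès and Tao [6] comes from missed rows. Hariri [8] and Yan et al. [19] recently matched it. Missed rows do not detect correlation, so our main lower bound needs a different obstruction: a distant feasible matrix with small nuclear norm. The basis in the example must be strongly correlated while $H^{-1}$ keeps small row sums.

In the other direction, the golfing scheme of [7, 17] bounds a variance proportional to $1+\mu$. It gives no subquadratic guarantee for the most correlated bases. The guarantee of Kueng and Gross [10] for sparse vectors similarly grows with the condition number of the measurements.

The closest phenomena that we know of occur under non-uniform entry sampling. Srebro and Salakhutdinov [13] showed that the nuclear norm can then be polynomially suboptimal. The order $n^{3/2}$ governs approximate prediction under arbitrary entry distributions [9, 12]. Those results do not concern exact recovery in a general basis.

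**Contributions.**

1. We construct bases for which the sample complexity of (1) grows linearly in $\mu$ and quadratically in $\|H^{-1}\|_\infty$, up to a threshold. Neither assumption of [17] can therefore be dropped.
2. We prove a recovery guarantee that matches our examples up to an absolute constant, in the parameter range stated in the abstract. The main step uses half of the samples to decorrelate the basis, and it requires no bound on $\mu$.

**Outline.** Section 2 recalls the assumptions. Section 3 states the two theorems, constructs the examples and proves the recovery guarantee. Section 4 concludes.

**Notation.** The letters $c,C$ and the symbol $\lesssim$ involve absolute constants only.

| Symbol | Meaning |
|---|---|
| $\Vert X\Vert,\ \Vert X\Vert_F,\ \Vert X\Vert_*$ | spectral, Frobenius and nuclear norms |
| $\Vert X\Vert_\infty$ | largest absolute row sum |
| $e_\alpha=e_ie_j^T$ | matrix unit at position $\alpha=(i,j)$ |
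| $X\otimes X$ | the operator $Y\mapsto\langle X,Y\rangle X$ |
| $\mathcal I$ | identity operator on $\mathbb R^{n\times n}$ |
| $L=n^2$ | number of basis matrices |

Operators on $\mathbb R^{n\times n}$ are identified with $L\times L$ matrices.

## 2 Assumptions on the Basis and the Matrix

### 2.1 Correlation parameter

Let $\|w_\alpha\|_F=1$ and $H_{\alpha\beta}=\langle w_\alpha,w_\beta\rangle$. Following [17], the basis has correlation parameter $\mu$ if
$$\Big\|\frac1n\sum_\alpha w_\alpha w_\alpha^T-I\Big\|\le\mu,\qquad\Big\|\frac1n\sum_\alpha w_\alpha^Tw_\alpha-I\Big\|\le\mu.\tag{2}$$
This always holds with $\mu=n$. It also holds with $\mu=\lambda_{\max}(H)$. Indeed, $\lambda_{\max}(H)\ge1$, and every unit vector $x$ satisfies
$$\sum_\alpha\|w_\alpha^Tx\|^2=\sum_j\sum_\alpha\langle w_\alpha,xe_j^T\rangle^2\le n\lambda_{\max}(H).$$
The same bound holds for the transposes.

### 2.2 Dual basis and coherence

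The dual basis $z_\alpha=\sum_\beta(H^{-1})_{\alpha\beta}w_\beta$ gives the expansion $X=\sum_\alpha\langle X,w_\alpha\rangle z_\alpha$. Let $M=U\Sigma V^T$ be a compact singular value decomposition of rank $r\ge1$, and put $E=UV^T$. The tangent space $T$ at $M$ is determined by $\mathcal P_{T^\perp}X=P_{U^\perp}XP_{V^\perp}$. The coherence conditions of [17] are
$$\max_\alpha\sum_\beta\langle\mathcal P_Tw_\alpha,w_\beta\rangle^2\le\frac{\nu r}n,\qquad\max_\alpha\langle w_\alpha,E\rangle^2\le\frac{\nu r}{n^2},\tag{3}$$
$$\max_\alpha\sum_\beta\langle\mathcal P_Tz_\alpha,w_\beta\rangle^2\le c_v\frac{\nu r}n.\tag{4}$$
We take $c_v=\lambda_{\max}(H^{-1})\|H^{-1}\|_\infty$, the smallest value allowed there. Since $H$ has unit diagonal, $1\le\lambda_{\max}(H^{-1})\le\|H^{-1}\|_\infty$.

**Definition 1.** A basis and a matrix form a *$(\nu,\mu,h)$-admissible pair* if (2), (3) and (4) hold and $\|H^{-1}\|_\infty\le h$. We write
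$$\theta=h^2\nu r,\qquad\rho=\theta/n,\qquad\tau=\sqrt\theta/n,\qquad\omega=\sqrt{h\nu r/n}.$$

The next estimates are essentially those of [17, Remark 1].

**Lemma 1.** *If (3) holds and $\|H^{-1}\|_\infty\le h$, then $\tau\le\rho$ and, for every $\alpha$,*
$$\|\mathcal P_Tw_\alpha\|_F\le\omega,\quad\|\mathcal P_Tz_\alpha\|_F\le\rho/\omega,\quad\sum_\beta\langle\mathcal P_Tz_\alpha,w_\beta\rangle^2\le\rho,\quad|\langle z_\alpha,E\rangle|\le\tau.$$

*Proof.* The first estimate follows from $\|X\|_F^2\le\lambda_{\max}(H^{-1})\sum_\beta\langle X,w_\beta\rangle^2$. Any seminorm of $z_\alpha$ is at most $h$ times its largest value on the $w_\beta$. This gives the other three, since $h\omega=\rho/\omega$. Finally, $r=\sum_\alpha\langle E,w_\alpha\rangle\langle E,z_\alpha\rangle\le h\nu r$. Hence $\theta\ge1$ and $\tau\le\rho$. ∎

**Sampling model.** As in [17], $\Omega$ consists of $m$ independent uniform draws from the $L$ indices.

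## 3 Main Results and Proofs

Both theorems involve the quantity
$$m_\star=\theta n\log n+\min\{\mu\theta n,\;n^{3/2}\sqrt\theta\}.$$

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $\nu,\mu\ge50$, $h\ge12150$ and $h^2\nu r\le n$. Then there is a $(\nu,\mu,h)$-admissible pair with $\operatorname{rank}M=r$ such that, for every $m\le c\,m_\star$, with probability at least $9/10$ the matrix $M$ is not a minimizer of (1).*

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $n\ge2$ and $\gamma\ge1$. Suppose that (2) and (3) hold and $\|H^{-1}\|_\infty\le h$. If $m\ge C\gamma\,m_\star$, then $M$ is the unique minimizer of (1) with probability at least $1-n^{-\gamma}$.*

The constants have not been optimized. Before the proofs, we describe three consequences.

**Growing correlation.** Fix $h\ge12150$, and let $\nu,\mu\ge50$ and $\nu r=o(n/\log^4n)$. The sample size $O(\nu nr\log^2n)$ of [17] suffices for all admissible pairs if and only if $\mu=O(\log^2n)$.

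**No correlation condition.** For bounded $h$, the program succeeds with $O(\nu nr\log n+n^{3/2}\sqrt{\nu r})$ samples, however correlated the basis is. For fixed $r$ and sufficiently large fixed $\nu$ and $h$, the worst case over all values of $\mu$ is $\Theta(n^{3/2})$.

**Well-conditioned bases.** Take $r=t=1$, $s=2$ and $a_1=\lfloor n/2\rfloor$ in Lemmas 2 and 3 below. Then $\nu,\mu\le60$, the spectrum of $H$ lies in $[1/75,50]$, and $\|H^{-1}\|_\infty=O(\sqrt n)$. Nevertheless, (1) needs order $n^2$ samples. So $\|H^{-1}\|_\infty$ cannot be replaced by the condition number of $H$.

**Remark 1.** The constant displayed in [17, Theorem 1] is $O(\sqrt n)$ for the last example. Read literally, that theorem would give recovery from $O(n^{3/2}\log^2n)$ samples. Its linear dependence on $\|H^{-1}\|_\infty$ must be replaced by the square, which does appear in its proof. This does not affect the regime $\|H^{-1}\|_\infty=O(1)$ for which [17] is intended.

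### 3.1 Proof of Theorem 1

The main example contains a decoy matrix $Q$, supported away from $M$. The measurements that detect $M$ cannot distinguish it from $Q/4$. Other measurements do detect $Q$. However, they are so correlated that a correction of small nuclear norm cancels all of their sampled values.

**The matrix.** Let $b$ be the power of two with $n/4<b\le n/2$. Take $r\le b$, an even integer $s\ge2$, an integer $t\ge1$, and a multiple $a_1$ of $r$ such that
$$a_0:=rs^2t\le a_1\le n/2.$$
Let $R_1$ be the rectangle formed by the first $a_1$ rows and first $b$ columns. Let $R_0$ be formed by the last $a_0$ rows and last $b$ columns. The two rectangles share no row or column.

Choose orthonormal $v_1,\dots,v_r\in\mathbb R^b$ with entries $\pm b^{-1/2}$, using a Hadamard matrix. Let $u_1,\dots,u_r$ be the normalized indicators of a partition of the rows of $R_1$ into equal parts. Set $M=\sum_ku_kv_k^T$ on $R_1$ and zero elsewhere. Then $M=E$, and its entries on $R_1$ are $\pm\sqrt{r/(a_1b)}$. For every position $\alpha$,
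$$\|\mathcal P_Te_\alpha\|_F^2\le\frac r{a_1}+\frac rb\le\frac{3r}{a_1},\qquad M_\alpha^2\le\frac{4r}{a_1n}.\tag{5}$$

**The decoy.** Divide the rows of $R_0$ into $rt$ groups, each labelled by $\{1,\dots,s\}^2$. A *cell* is the intersection of a group with one column of $R_0$. We view a cell as an $s\times s$ array. On such arrays define
$$(Gx)_{ij}=\frac13\Big(x_{ij}+\sum_{j'}x_{ij'}+\sum_{i'}x_{i'j}\Big).$$
As an $s^2\times s^2$ matrix, $G$ is symmetric with unit diagonal. It equals $1/3$ on arrays with zero row and column sums. The orthogonal complement consists of the *additive* arrays $\phi_i+\phi'_j$ and has dimension $2s-1$. On it, $G$ has eigenvalues $(1+s)/3$ and $(1+2s)/3$. Let $\mathcal G$ apply $G$ to every cell.

Assign $t$ groups to each $k\le r$. Let $u_k'$ equal $(-1)^{i+j}/(s\sqrt t)$ at row $(i,j)$ of those groups, and zero on the others. Set $Q=\sum_ku_k'v_k^T$ on $R_0$ and zero elsewhere. Its entries on $R_0$ are $\pm\eta$, where $\eta^2=r/(a_0b)$, and
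$$\|Q\|=1,\qquad\|Q\|_F^2=\|Q\|_*=r,\qquad3\mathcal GQ=Q.$$

**The basis.** Put $\kappa=(1+16/(a_1b))^{-1/2}$, so that $1/3\le\kappa^2\le1$. Define the unit-norm matrices
$$w_\alpha=\begin{cases}\kappa\,(e_\alpha+4M_\alpha Q/r),&\alpha\in R_1,\\ \mathcal G^{1/2}e_\alpha,&\alpha\in R_0,\\ e_\alpha,&\text{otherwise}.\end{cases}\tag{6}$$

**Lemma 2.** *The matrices (6) form a basis. The spectrum of $H$ lies in $[1/75,25s]$, and $\|H^{-1}\|_\infty\le h_0\sqrt{a_1/a_0}$ with $h_0=6075$. Conditions (2), (3) and (4) hold with $\mu=25s$ and $\nu=24n/a_1$.*

*Proof.* Let $\mathcal K$ act as $\kappa$ on $R_1$, as $\mathcal G^{1/2}$ on $R_0$, and as the identity elsewhere. Put
$$\mathcal NX=\frac{\langle Q,X\rangle}rM,\qquad\mathcal A=\mathcal K(\mathcal I+4\mathcal N).$$
Then $w_\alpha=\mathcal A^*e_\alpha$. So $\mathcal AX$ is the array of all measurements of $X$, and $H=\mathcal A\mathcal A^*$.

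Since $\mathcal N^2=0$, we have $\mathcal A^{-1}=(\mathcal I-4\mathcal N)\mathcal K^{-1}$. Also $\|\mathcal N\|=1$, and the spectrum of $\mathcal K^2$ lies in $[1/3,s]$. This proves the spectral bounds, and hence (2).

Let $\Pi$ be the projection of $\mathbb R^s$ onto the constants. Then $\|\Pi\|_\infty=1$ and $\|I-\Pi\|_\infty\le2$. The matrix $G^{-1/2}$ is a combination of the four Kronecker products of $\Pi$ and $I-\Pi$, with coefficients in $[0,\sqrt3]$. Thus $\|\mathcal K^{-1}\|_\infty\le9\sqrt3$. The entries of $M$ and $Q$ give $\|\mathcal N\|_\infty=\sqrt{a_0/a_1}$ and $\|\mathcal N^*\|_\infty=\sqrt{a_1/a_0}$. Therefore
$$\|H^{-1}\|_\infty=\|\mathcal K^{-1}(\mathcal I-4\mathcal N^*)(\mathcal I-4\mathcal N)\mathcal K^{-1}\|_\infty\le243\cdot25\sqrt{a_1/a_0}.$$

Every $X\in T$ vanishes on $R_0$. Hence $\|\mathcal AX\|_F\le\|X\|_F$ on $T$, and $\mathcal P_T$ annihilates matrices supported on $R_0$. In particular, $\|\mathcal P_Tw_\alpha\|_F\le\|\mathcal P_Te_\alpha\|_F$ and $|\langle w_\alpha,M\rangle|\le|M_\alpha|$. Now (5) gives (3).

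The dual basis is $z_\alpha=\mathcal A^{-1}e_\alpha$. For $\alpha\notin R_0$, (5) gives $\|\mathcal P_Tz_\alpha\|_F^2\le9r/a_1$. For $\alpha\in R_0$ we have $\mathcal P_Tz_\alpha=-4\sqrt3\,Q_\alpha M/r$, whose squared norm is $48/(a_0b)\le24/a_1$. So (4) holds even with $1$ in place of $c_v$. ∎

**Lemma 3.** *For the basis (6), let $m\le10^{-6}n^2/(st)$. With probability at least $9/10$, every minimizer $\widehat M$ of (1) satisfies $\|\widehat M-M\|_F\ge\frac12\|M\|_F$.*

*Proof.* Put $p=m/L$ and $q=sp\le1/2$. By a union bound over the draws, any $\ell$ distinct indices all lie in $\Omega$ with probability at most $p^\ell$.

In each cell, regard the sampled positions as the edges of a subgraph of $K_{s,s}$. Choose a rooted spanning tree in each component, including isolated vertices. Assign values $\phi_i,\phi_j'$ to the vertices so that roots have value zero and $\phi_i+\phi_j'$ equals the entry of $Q$ on every tree edge $(i,j)$. A vertex at depth $\ell$ then has a value of modulus at most $\ell\eta$.

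Let $F$ equal $\phi_i+\phi_j'$ at all positions of each cell, and zero outside $R_0$. Let $Y$ equal $Q-F$ at sampled positions, and zero elsewhere. Then $Y$ vanishes on tree edges. Any other sampled edge closes a cycle with its tree, of even length $\ell$. The entry of $Y$ on that edge is an alternating sum of the entries of $Q$ around the cycle, so its modulus is at most $\ell\eta$.

Distinct non-root vertices determine distinct directed paths to their roots, and distinct non-tree edges determine distinct cycles. The graph $K_{s,s}$ has at most $2s^{\ell+1}$ directed paths and at most $s^\ell$ cycles with $\ell$ edges. We also have
$$\sum_{i,j}(\phi_i+\phi_j')^2\le2s\Big(\sum_i\phi_i^2+\sum_j\phi_j'^2\Big),\qquad\sum_{\ell\ge1}\ell^2q^\ell\le12q.$$
Summing over the $a_0b/s^2$ cells gives
$$\mathbb E\|F\|_F^2\le\frac{a_0b}{s^2}\cdot2s\cdot2s\eta^2\cdot12q=48rq,\qquad\mathbb E\|Y\|_F^2\le\frac{a_0b}{s^2}\,\eta^2\cdot12q=\frac{12rq}{s^2}.$$

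Set $\Gamma=(3\mathcal G)^{-1/2}(F+Y)$. Every column of $(3\mathcal G)^{-1/2}F$ is additive on every group. This matrix therefore has rank at most $2srt$ and Frobenius norm at most $\|F\|_F/\sqrt s$. The matrix $(3\mathcal G)^{-1/2}Y$ has rank at most $rs^2t$ and Frobenius norm at most $\|Y\|_F$. Hence
$$\mathbb E\|\Gamma\|_*\le\sqrt{2rt}\;\mathbb E\|F\|_F+s\sqrt{rt}\;\mathbb E\|Y\|_F\le14r\sqrt{stp}.$$
By Markov's inequality, $\|\Gamma\|_*\le r/4$ with probability at least $9/10$.

On this event put $N=Q-\Gamma$. Then $\langle Q,N\rangle\ge3r/4$ and $\|N\|_*\le5r/4$. Moreover, $\mathcal KN=(Q-F-Y)/\sqrt3$ vanishes on $\Omega$. Define
$$X=\frac r{4\langle Q,N\rangle}N.$$
Since $4\mathcal NX=M$ and $\mathcal NM=0$, we have $\mathcal A(X-M)=\mathcal KX$. So $X$ is feasible, and $\|X\|_*\le5r/12$. Every minimizer therefore satisfies
$$\sqrt r\,\|M-\widehat M\|_F\ge\langle M,M-\widehat M\rangle\ge r-\|\widehat M\|_*\ge r/2.\qquad∎$$

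The logarithmic term needs a second example. It adapts the coupon collector argument of [6] so as to gain the factor $h^2$. Under the hypotheses of Theorem 1 we have $r\le n/50\le b$, and we now fix
$$a_1=r\lceil24n/(\nu r)\rceil,\qquad\text{so that}\qquad24n/\nu\le a_1\le25n/\nu\le n/2.\tag{7}$$

**Lemma 4.** *Under the hypotheses of Theorem 1, there is an admissible pair of rank $r$ such that, if $m\le\theta n\log n/36$, then with probability at least $9/10$ the matrix $M$ is not a minimizer of (1).*

*Proof.* Start with the matrix $M$ above, extending $u_k$ and $v_k$ by zeros. Let $\ell=\lceil8n/\theta\rceil\le9n/\theta$, so that $2r\ell\le n$. Partition $\{1,\dots,r\ell\}$ into sets $I_1,\dots,I_r$ of size $\ell$. Choose an orthonormal basis $o_1,\dots,o_n$ of $\mathbb R^n$ with $u_k=\ell^{-1/2}\sum_{i\in I_k}o_i$.

Put $\delta=\sqrt{2/h}$ and $\delta'=\sqrt{1-\delta^2}$. Let $d_i=\delta o_i+\delta'o_{i+r\ell}$ for $i\le r\ell$, and $d_i=o_i$ otherwise. Our basis consists of $e_ie_j^T$ for $j\le b$ and $d_ie_j^T$ for $j>b$.

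The nontrivial blocks of $H$ are $2\times2$, with off-diagonal entry $\delta'$. Hence $\lambda_{\max}(H)\le2$, which gives (2). Also
$$\lambda_{\max}(H^{-1})=\|H^{-1}\|_\infty=(1+\delta')/\delta^2\in[h/2,h],$$
so $c_v\ge h^2/4$.

For $j\le b$, each $e_ie_j^T$ is its own dual, and its projection onto $T$ is supported on the first $b$ columns. By (5) and (7), conditions (3) and (4) hold strictly at these indices.

For $j>b$, we have
$$\langle xe_j^T,E\rangle=0,\qquad\mathcal P_T(xe_j^T)=(P_Ux)e_j^T,\qquad\sum_\beta\langle u_ke_j^T,w_\beta\rangle^2=\delta^2.$$
For $i\le r\ell$, the duals of $d_i$ and $d_{i+r\ell}$ are $o_i/\delta$ and $o_{i+r\ell}-\delta'o_i/\delta$. So the sums in (3) and (4) are at most
$$\frac{\delta^4}\ell\le\frac{\nu r}{2n}\qquad\text{and}\qquad\frac1\ell\le\frac{c_v\nu r}{2n},$$
respectively.

All coherence inequalities are strict. We can therefore rotate $v_1$ slightly towards the normalized indicator of $\{b+1,\dots,n\}$ and keep the pair admissible. Call the resulting matrix $M$. For each $j>b$, setting the $j$th coordinate of $v_1$ to zero strictly reduces the nuclear norm. It changes only the $\ell$ measurements indexed by $I_1\times\{j\}$.

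There are at least $n/2$ such disjoint index sets. Each is missed with probability $\pi=(1-\ell/L)^m\ge e^{-2\ell m/L}\ge n^{-1/2}$. Two given sets are both missed with probability $(1-2\ell/L)^m\le\pi^2$. By Chebyshev's inequality, some set is missed with probability at least $1-2/\sqrt n\ge9/10$. ∎

*Proof of Theorem 1.* If the first term of $m_\star$ is the larger one, use Lemma 4. Otherwise put $\Lambda=25h_0^2n/\theta$. Let $s$ be the largest even integer not exceeding $\min\{\mu/25,\sqrt\Lambda\}$, and let $t=\lceil\Lambda/s^2\rceil$. Then $s\ge2$ and
$$\Lambda\le s^2t\le2\Lambda,\qquad s\ge\tfrac1{50}\min\{\mu,\sqrt{n/\theta}\}.$$
From (7) and $h\ge2h_0$ we get $a_0\le2r\Lambda\le a_1$ and $h_0^2a_1/a_0\le h^2$. By Lemma 2, the pair defined by (6) is admissible. Lemma 3 completes the proof, because
$$\frac{n^2}{st}\ge\frac{n^2s}{2\Lambda}\ge\frac{\min\{\mu\theta n,\ n^{3/2}\sqrt\theta\}}{2500\,h_0^2}.\qquad∎$$

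### 3.2 Proof of Theorem 2

We work with the norm $|X|_1=\sum_\alpha|\langle X,w_\alpha\rangle|$. We show that the sample preserves this norm on all directions in which recovery could fail. The argument uses symmetrization and contraction, as in Talagrand's work on subspaces of $L_1$ [15]. We begin with a deterministic statement.

**Lemma 5.** *If $M$ is not the unique minimizer of (1), there is a matrix $\Delta$, orthogonal to all sampled $w_\alpha$, such that*
$$|\Delta|_1=1,\qquad\|\mathcal P_{T^\perp}\Delta\|_*\le\tau.\tag{8}$$
*If $\Delta$ satisfies (8), then for every $Y$,*
$$|\langle Y,\Delta\rangle|\le\max_\beta|\langle Y,\mathcal P_Tz_\beta\rangle|+\tau\|\mathcal P_{T^\perp}Y\|.\tag{9}$$
*In particular, $|\langle w_\alpha,\Delta\rangle|\le2\rho$ for all $\alpha$.*

*Proof.* Let $M+\Delta\ne M$ be feasible with $\|M+\Delta\|_*\le\|M\|_*$. The subgradient inequality for the nuclear norm is
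$$\|M+\Delta\|_*\ge\|M\|_*+\langle E,\Delta\rangle+\|\mathcal P_{T^\perp}\Delta\|_*.$$
Expanding $\Delta$ in the dual basis and using Lemma 1 gives $|\langle E,\Delta\rangle|\le\tau|\Delta|_1$. Rescaling proves (8).

For (9), split $Y=\mathcal P_TY+\mathcal P_{T^\perp}Y$. Use the dual expansion of $\Delta$ for the first part, and the duality of the spectral and nuclear norms for the second. Taking $Y=w_\alpha$ gives the bound $\rho+\tau\le2\rho$. ∎

Let $k=\lfloor m/2\rfloor$. Let $\Omega_1=(\alpha_1,\dots,\alpha_k)$ and $\Omega_2=(\alpha_1',\dots,\alpha_k')$ be two independent batches of the draws. Put
$$p=k/L,\qquad\bar p=\min\{1,(1+\mu)p\},\qquad u=(\gamma+5)\log n.$$

On matrices orthogonal to the first batch, we may modify each $w_\alpha$ by any combination of that batch without changing its measurements. The next lemma uses this freedom to cap the effective correlation parameter at about $1/p$. This cap is the source of the exponent $3/2$.

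**Lemma 6.** *There are matrices $\tilde w_\alpha$, depending only on $\Omega_1$, with $w_\alpha-\tilde w_\alpha\in\operatorname{span}\{w_\beta:\beta\in\Omega_1\}$. Writing $y_\alpha=\mathcal P_{T^\perp}\tilde w_\alpha$ and $\xi_{\alpha\beta}=\langle\tilde w_\alpha,\mathcal P_Tz_\beta\rangle$, they satisfy $\|y_\alpha\|_F\le\sqrt2$ and $|\xi_{\alpha\beta}|\le\sqrt2\rho$. With probability at least $1-6n^2e^{-u}$, they also satisfy:*

*(a) $p\|\sum_\alpha y_\alpha y_\alpha^T\|+p\|\sum_\alpha y_\alpha^Ty_\alpha\|\lesssim n\bar p+u$;*

*(b) $p\|\sum_\alpha y_\alpha\otimes y_\alpha\|\lesssim u$;*

*(c) $p\max_\beta\sum_\alpha\xi_{\alpha\beta}^2\lesssim p\rho+\rho^2u$.*

The proof uses a telescoping identity familiar from online ridge regression [1]. Suppressing directions of large covariance before applying a refined matrix concentration inequality is also a step in [4].

*Proof.* Let $\mathcal D=(\mathcal P_{T^\perp}+\omega^{-1}\mathcal P_T)/\sqrt2$ and $x_\alpha=\mathcal Dw_\alpha$. By Lemma 1, $\|x_\alpha\|_F\le1$. Define
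$$\mathcal F_j=\sum_{i\le j}x_{\alpha_i}\otimes x_{\alpha_i},\quad\mathcal R_j=(\mathcal I+\mathcal F_j)^{-1},\quad\mathcal R=\frac1k\sum_{j=1}^k\mathcal R_{j-1},\quad\tilde w_\alpha=\mathcal D^{-1}\mathcal Rx_\alpha.$$
The range of $\mathcal I-\mathcal R_j=\mathcal F_j\mathcal R_j$ lies in the span of the sampled $x_\alpha$, which proves the span property.

Put $\zeta_\beta=\sqrt2\,\omega\,\mathcal P_Tz_\beta$, so that $\|\zeta_\beta\|_F\le\sqrt2\rho$. Then
$$y_\alpha=\sqrt2\,\mathcal P_{T^\perp}\mathcal Rx_\alpha,\qquad\xi_{\alpha\beta}=\langle\mathcal Rx_\alpha,\zeta_\beta\rangle.$$
The two pointwise bounds follow from $\|\mathcal R\|\le1$.

Let $\Phi$ be a linear map from self-adjoint operators to symmetric $d\times d$ matrices, with $0\preceq\Phi(x\otimes x)\preceq BI$ whenever $\|x\|_F\le1$. Such a map preserves the semidefinite order. We claim that, with probability at least $1-2de^{-u}$,
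$$p\Big\|\sum_\alpha\Phi(\mathcal Rx_\alpha\otimes\mathcal Rx_\alpha)\Big\|\le8\min\Big\{\|\Phi(\mathcal I)\|,\ p\Big\|\sum_\alpha\Phi(x_\alpha\otimes x_\alpha)\Big\|\Big\}+6Bu.\tag{10}$$

To prove this, put $f_j=\mathcal R_{j-1}x_{\alpha_j}$, and let $\mathbb E_{j-1}$ denote expectation given the first $j-1$ draws. Convexity of the square gives
$$p\sum_\alpha\mathcal Rx_\alpha\otimes\mathcal Rx_\alpha\preceq\sum_{j=1}^k\mathbb E_{j-1}[f_j\otimes f_j].$$
The Sherman–Morrison formula gives
$$\mathcal R_{j-1}-\mathcal R_j=\frac{f_j\otimes f_j}{1+\langle x_{\alpha_j},\mathcal R_{j-1}x_{\alpha_j}\rangle}\succeq\frac12f_j\otimes f_j.$$
Hence $\sum_jf_j\otimes f_j\preceq2(\mathcal I-\mathcal R_k)$. By Lemma A.1, with probability at least $1-2de^{-u}$ both of the following hold:
$$\sum_j\mathbb E_{j-1}\Phi(f_j\otimes f_j)\preceq4\Phi(\mathcal I-\mathcal R_k)+2BuI,$$
$$\Phi(\mathcal F_k)\preceq2p\sum_\alpha\Phi(x_\alpha\otimes x_\alpha)+BuI.$$
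Since $\mathcal I-\mathcal R_k$ is bounded above by both $\mathcal I$ and $\mathcal F_k$, (10) follows.

For (a), take $\Phi(x\otimes x)=(\mathcal P_{T^\perp}x)(\mathcal P_{T^\perp}x)^T$. This expression is quadratic in $x$, so it defines a linear map, with $B=1$ and $d=n$. It is bounded above by $P_{U^\perp}xx^TP_{U^\perp}$. Summing over matrix units gives $\|\Phi(\mathcal I)\|\le n$. Also $\Phi(x_\alpha\otimes x_\alpha)=\frac12\Phi(w_\alpha\otimes w_\alpha)$, so (2) gives $\|\sum_\alpha\Phi(x_\alpha\otimes x_\alpha)\|\le(1+\mu)n$. The transposed sum is treated in the same way.

For (b), let $\Phi$ be the identity map, with $B=1$ and $d=L$.

For (c), take $\Phi(x\otimes x)=\langle x,\zeta_\beta\rangle^2$ for each $\beta$, with $B=2\rho^2$ and $d=1$. Here Lemma 1 gives $\sum_\alpha\langle x_\alpha,\zeta_\beta\rangle^2=\sum_\alpha\langle w_\alpha,\mathcal P_Tz_\beta\rangle^2\le\rho$.

The total failure probability is at most $2(2n+2L)e^{-u}\le6n^2e^{-u}$. ∎

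For the second batch we need two known inequalities. The first sharpens a result of [2] and avoids a logarithmic loss in the term involving $\mu$. We state it after Hermitian dilation.

**Gaussian series bound** (Bandeira, Kunisky, Nizić-Nikolac, Pesenti and Wang [3, Theorem 1.5 and Proposition 1.3]). *Let $A_i\in\mathbb R^{n\times n}$, and let $g_i$ be independent standard Gaussians. Put*
$$\sigma^2=\max\Big\{\Big\|\sum_iA_iA_i^T\Big\|,\Big\|\sum_iA_i^TA_i\Big\|\Big\},\qquad v^2=\Big\|\sum_iA_i\otimes A_i\Big\|.$$
*Then $\mathbb E\|\sum_ig_iA_i\|\lesssim\sigma+v\sqrt{\log2n}$.*

**Talagrand's inequality** [16]. *Let $\alpha_1',\dots,\alpha_k'$ be i.i.d. Consider a separable class of functions with $0\le f\le B$ and $k\,\mathbb Ef^2\le W$, and put $Z=\sup_f|\sum_i(f(\alpha_i')-\mathbb Ef)|$. For $u\ge1$, with probability at least $1-e^{-u}$,*
$$Z\lesssim\mathbb EZ+\sqrt{Wu}+Bu.$$

*Proof of Theorem 2.* Condition on a batch $\Omega_1$ for which (a), (b) and (c) hold. Let $K$ be the compact set of matrices that satisfy (8) and are orthogonal to $w_\alpha$ for all $\alpha\in\Omega_1$. If $K$ is empty, Lemma 5 gives recovery. Otherwise define
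$$Z=\sup_{\Delta\in K}\Big|\sum_{i=1}^k|\langle w_{\alpha_i'},\Delta\rangle|-p\Big|.$$
For fixed $\Delta\in K$, the sum has mean $p$. By Lemma 5, failure of recovery implies $Z\ge p$.

Let $\varepsilon_i$ be independent random signs. On $K$ we have $\langle w_\alpha,\Delta\rangle=\langle\tilde w_\alpha,\Delta\rangle$. Symmetrization and contraction [11, Lemma 6.3 and Theorem 4.12], followed by (9), give
$$\mathbb EZ\le4\,\mathbb E\sup_{\Delta\in K}\Big|\Big\langle\sum_i\varepsilon_i\tilde w_{\alpha_i'},\Delta\Big\rangle\Big|\le4\,\mathbb E\max_\beta\Big|\sum_i\varepsilon_i\xi_{\alpha_i'\beta}\Big|+4\tau\,\mathbb E\Big\|\sum_i\varepsilon_iy_{\alpha_i'}\Big\|.$$

Each of the $L$ scalar sums has terms bounded by $\sqrt2\rho$ and variance bounded by (c). By Bernstein's inequality, the expected maximum is $\lesssim\sqrt{p\rho u}+\rho u$.

In the matrix sum, replacing signs by Gaussians costs a factor of at most $\sqrt{\pi/2}$. Apply the Gaussian series bound conditionally on $\Omega_2$. By (a), (b) and the last assertion of Lemma A.1, we have $\mathbb E\sigma^2\lesssim n\bar p+u$ and $\mathbb Ev^2\lesssim u$. Hence
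$$\mathbb E\Big\|\sum_i\varepsilon_iy_{\alpha_i'}\Big\|\lesssim\sqrt{n\bar p}+u.$$

By Lemma 5, Talagrand's inequality applies with $B=2\rho$ and $W=2\rho p$. Since $\tau\sqrt n=\sqrt\rho$ and $\tau\le\rho$, with probability at least $1-e^{-u}$ we have
$$Z\le C_1\big(\sqrt{p\rho u}+\rho u+\sqrt{\rho\bar p}\big).$$

Fix $A>\max\{1,9C_1^2\}$. If $C$ is large enough, the hypothesis $m\ge C\gamma m_\star$ gives
$$p\ge A\big(\rho u+\min\{(1+\mu)\rho,\sqrt\rho\}\big).$$
Each of the three terms in the bound on $Z$ is then at most $p/\sqrt A$, so $Z<p$. The total failure probability is at most $7n^2e^{-u}\le n^{-\gamma}$. ∎

## 4 Conclusion

For $\nu,\mu,h$ above absolute constants and $h^2\nu r\le n$, the worst-case sample complexity of (1) has order
$$h^2\nu nr\log n+\min\{\mu h^2\nu nr,\;h\,n^{3/2}\sqrt{\nu r}\}.$$
In this range, no analysis of (1) in these parameters can improve on Theorem 2 by more than a constant factor.

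The lower bounds concern the nuclear norm program and are not information-theoretic. They also do not rule out better guarantees for particular bases, such as the distance geometry basis of [18]. We have not determined the best possible rate for decoders that adapt their objective to the basis.

## Appendix A

The following form of the matrix Chernoff bound comes from the supermartingale method of Tropp [14].

**Lemma A.1.** *Let $Y_1,\dots,Y_k$ be an adapted sequence of symmetric $d\times d$ matrices with $0\preceq Y_j\preceq BI$. Put $S=\sum_jY_j$ and $\bar S=\sum_j\mathbb E_{j-1}Y_j$. Each of the inequalities*
$$S\preceq2\bar S+BuI,\qquad\bar S\preceq2S+2BuI$$
*holds with probability at least $1-de^{-u}$. If the $Y_j$ are independent, then*
$$\mathbb E\|S\|\le2\|\mathbb ES\|+B(1+\log d).$$

*Proof.* Assume $B=1$. For real $\lambda$, convexity gives $e^{\lambda Y_j}\preceq I+(e^\lambda-1)Y_j$. Hence
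$$\log\mathbb E_{j-1}e^{\lambda Y_j}\preceq(e^\lambda-1)\mathbb E_{j-1}Y_j.$$
For fixed symmetric $A$ and random symmetric $X$, Lieb's concavity theorem and Jensen's inequality give
$$\mathbb E\operatorname{tr}e^{A+X}\le\operatorname{tr}\exp(A+\log\mathbb Ee^X).$$
Applying this conditionally for $j=k,\dots,1$ yields
$$\mathbb E\operatorname{tr}\exp\big(\lambda S-(e^\lambda-1)\bar S\big)\le d.$$
By Markov's inequality, $\lambda S-(e^\lambda-1)\bar S\preceq uI$ with probability at least $1-de^{-u}$. The choices $\lambda=1$ and $\lambda=-1$ give the two inequalities. Integrating the first tail bound gives the last assertion. ∎
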